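# What Does Input Noise Cost Zeroth-Order Hard-Thresholding? A Transport Formula for Sparse Convex Finite Sums in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A black box under Random Noise Defense answers a query $x$ with $f_i(x+\nu v)$, where $v$ is fresh and hidden. We determine how many queries are needed to minimize the resulting average loss to accuracy $\varepsilon$. The components are convex and $L$-smooth. The average has a $k^*$-sparse global minimizer, with restricted strong convexity $m=L/\kappa$ and gradient variance $\sigma^2$ at that point. The noise coordinates are i.i.d. from any symmetric unit-variance law that satisfies a Poincaré inequality and has a density bounded below on some interval.

Put $\rho=L\nu^2d/\varepsilon$. For $\kappa\ge6$, $k^*\ge3$ and $1\le\rho\lesssim d/(\kappa k^*\log^2d)$, the minimax query complexity, as long as it is subexponential in $d$, is
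$$\tilde\Theta\Big(\frac{k^*(\sigma^2+L^2\nu^2d)}{m\varepsilon}\,\Lambda\Big),\qquad \frac1\Lambda=\sup\big\{\mathbb ER^2:\ W_2^2(v_1,v_1+R)\le 1/\rho\big\},$$
where $R$ is symmetric and independent of $v_1$. A stochastic hard-thresholding method attains this bound, so no form of variance reduction improves the worst case by more than logarithmic factors. In this range, Gaussian noise gives complexity $\varepsilon^{-3/2}$, uniform noise gives $\varepsilon^{-5/3}$, and every exponent in $[3/2,2)$ occurs. Gaussian noise has the smallest possible $\Lambda$.

## 1 Introduction

Few-pixel attacks and other sparse black-box tasks lead to the problem
$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x)\quad\text{s.t. }\|x\|_0\le k,\qquad F_i(x)=\mathbb E f_i(x+\nu v).\tag{1}$$
For exact function values ($\nu=0$), de Vazelhes et al. (2022) introduced stochastic zeroth-order hard-thresholding (SZOHT). Its query complexity does not depend on $d$ when the components are smooth. Yuan et al. (2024) added variance reduction.

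Our starting point is Anonymous (n.d.), who ask whether variance reduction remains useful under noise. They analyze several algorithms under bounded additive errors and obtain stricter sufficient conditions for the variance-reduced ones. They also observe that these algorithms perform worse against Random Noise Defense (Qin et al., 2021), which perturbs the input rather than the output. This leaves two questions. Sufficient conditions for particular methods do not tell us whether a better variance-reduced method exists. Input noise also has structure that an additive model discards, so its true cost may be different.

Existing theory does not answer either question. Qin et al. (2021) take the expected loss as the attacker's objective and prove upper bounds for specific attacks. These grow with the ratio of $\nu$ to the probing radius $\mu$. If the same randomness can be used at two points, $\mu$ may be arbitrarily small (Duchi et al., 2015; Hu et al., 2016), but the defense prevents this. Otherwise, the usual analysis bounds the smoothing bias by $L\mu^2d$ and takes $\mu^2\approx\varepsilon/(Ld)$. This inflates the variance by $\nu^2/\mu^2=\rho$ and gives complexity $\varepsilon^{-2}$, the optimal exponent for additive noise (Jamieson et al., 2012; Shamir, 2013). Recent sharp results also concern errors added to the output (Pasechnyuk-Vilensky et al., 2023; Loginov et al., 2026; Zhang et al., 2026). We know of no published matching bounds for (1) under input noise.

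We show that the correct inflation factor is the value $\Lambda$ of a one-dimensional transport problem. A large probe does little harm if the noise, once the probe is added, can be transported cheaply back to its original law. Conversely, duality produces a convex objective that detects every larger probe and reveals nothing to it.

All results assume convex smooth components, a sparse global minimizer, a regular i.i.d. noise law and high dimension (Assumptions 1–4). Our contributions are as follows.

- We give a hard-thresholding algorithm without variance reduction whose variance inflation is $\tilde O(1+\Lambda)$ (Theorem 1).
- For $\kappa\ge6$, $k^*\ge3$ and subexponential budgets, we prove a lower bound for all adaptive randomized algorithms, which matches Theorem 1 when $\rho\ge1$ (Theorem 3). When $\rho\le1$, using the finite-sum structure improves the $\sigma^2$ term by the factor $\rho$, and this is optimal as well (Theorem 2, Corollary 1).
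- We compute $\Lambda$ for several noise laws (Corollary 2). The exponent of $\varepsilon$ depends on the shape of the noise.

## 2 Preliminaries

### 2.1 Oracle and hard-thresholding operator

A query $(i,x)$ returns $O_i(x)=f_i(x+\nu v)$, where $\nu>0$ and $v$ is drawn independently each time and never revealed. The algorithm knows the law of $v$ and the parameters below. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and zeroes the others. We write $\operatorname{gap}(x)=\mathcal F(x)-\mathcal F(x^*)$.

### 2.2 Assumptions

**Assumption 1 (Noise).** The coordinates of $v$ are i.i.d. and symmetric, with variance 1. They have a density that is bounded below by a positive constant on some interval. They satisfy $\operatorname{Var}g(v_1)\le C_P\,\mathbb Eg'(v_1)^2$ for all locally Lipschitz $g$.

This covers every symmetric log-concave law and every symmetric Beta law, after standardization. **The constants $c,C,C_0$, and those hidden in $O$, $\lesssim$ and $\asymp$, depend only on the law of $v_1$.**

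**Assumption 2 (Smoothness).** Each $f_i$ is convex with $L$-Lipschitz gradient.

**Assumption 3 (Sparse minimizer).** $\mathcal F$ has a global minimizer $x^*$ with
$$\|x^*\|_0\le k^*,\qquad\|x^*\|\le D,\qquad\frac1n\sum_i\|\nabla F_i(x^*)\|^2\le\sigma^2 .$$
Moreover, $\operatorname{gap}(x)\ge\frac m2\|x-x^*\|^2$ whenever $\|x-x^*\|_0\le s:=\lceil128\kappa k^*\rceil$, where $\kappa=L/m$. If $n=1$, we take $\sigma=0$.

**Assumption 4 (High dimension).** With $\rho=L\nu^2d/\varepsilon$, we have $d\ge3$ and $d\ge C_0\kappa k^*(1+\rho)\log^2d$, for a sufficiently large $C_0$.

The noise can raise the expected loss by up to $L\nu^2d/2$, and $\rho$ compares this distortion with $\varepsilon$. Assumption 4 allows accuracies down to order $\kappa k^*L\nu^2\log^2d$.

### 2.3 The transport factor

Let $W_2$ be the quadratic Wasserstein distance between the laws of two random variables. Let $\xi$ have the law of $\nu v_1$. Define
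$$\delta^2=\frac{\varepsilon}{Ld},\qquad h^2=\sup\{\mathbb ER^2:\ W_2(\xi,\xi+R)\le\delta\},\qquad \Lambda=\frac{\nu^2}{h^2},\tag{2}$$
where $R$ is symmetric and independent of $\xi$. By scaling, $\Lambda$ depends only on $\rho=\nu^2/\delta^2$ and the law of $v_1$.

The choice $R=\pm\delta$ is feasible. Also, $W_2(\xi,\xi+R)\ge\sqrt{\nu^2+\mathbb ER^2}-\nu$ by the triangle inequality in $L^2$. Hence
$$\delta^2\le h^2\le\delta^2+2\nu\delta,\qquad \frac{\rho}{1+2\sqrt\rho}\le\Lambda\le\rho.\tag{3}$$

## 3 Stochastic zeroth-order hard-thresholding with a transport probe

### 3.1 Algorithm

We probe with a bounded, nearly optimal solution of (2).

**Lemma 1.** *Under Assumptions 1 and 4, there is a symmetric $R$ with*
$$|R|\le A,\qquad \tau^2:=\mathbb ER^2\ge ch^2,\qquad W_2^2(\xi,\xi+R)\le\delta^2/3000,$$
*where $A=\delta$ if $h^2<64\delta^2$, and $A=C\nu\log d$ otherwise.*

Let $u$ have i.i.d. coordinates distributed as $R$. For a batch $B\subseteq[n]$, set
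$$\hat g(x)=\frac1{|B|}\sum_{i\in B}\frac{O_i(x+u)-O_i(x-u)}{2\tau^2}\,u.\tag{4}$$
In this section, $B$ is one fresh uniformly random index.

The outer loop alternates mirror descent with hard-thresholding, following Juditsky et al. (2020); see also Agarwal et al. (2012). The inner loop is the exponentiated gradient method of Kivinen & Warmuth (1997), with clipping.

**Algorithm 1.**

*Initialization:* Take $\Gamma,V$ from Proposition 1. Let $J\ge1$ be the least integer with $2^{J-1}\varepsilon\ge mD^2$, and let $y=0$.

For $l=J,\dots,1$:

1. Set $D_l^2=2^{l-1}\varepsilon/m$, $\ r=\sqrt{2k^*}D_l$, $\ e_l=mD_l^2/(640l^2)$, and
$$\eta=\frac{e_l}{24r\Gamma(V+Le_l)},\qquad N_l=\Big\lceil\frac{4r\log(2d)}{\eta e_l}\Big\rceil,\qquad g=0\in\mathbb R^d.$$
2. For $t=1,\dots,N_l$, with $\sinh$ and clipping applied coordinatewise, set
$$x^t=y-r\frac{\sinh g}{\sum_j\cosh g_j},\qquad g\leftarrow g+\operatorname{clip}_{[-1,1]}\big(\eta\hat g(x^t)\big).$$
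3. Set $\bar x=N_l^{-1}\sum_tx^t$ and $y=\mathcal H_{k^*}(\bar x)$.

*Output:* $\hat x=\mathcal H_k(\bar x)$, where $k=s+k^*=O(\kappa k^*)$.

### 3.2 Error bounds of the gradient estimator

**Proposition 1.** *Under Assumptions 1–4, the following hold for every $x$ and $j$.*

*(a)* $\operatorname{gap}(x)\le\langle\mathbb E\hat g(x),x-x^*\rangle+\varepsilon/6000+2LA\|x-x^*\|_1$.

*(b)* $\mathbb E\hat g_j(x)^2\le\Gamma\,(V+L\operatorname{gap}(x))$, *where*

- *$\Gamma=C(1+\Lambda)\log^2d$ and $V=\sigma^2+L\varepsilon(1+\rho)$, if $B$ is one random index;*
- *$\Gamma=C$ and $V=\rho\sigma^2/n+L\varepsilon$, if $B=[n]$ and $\rho\le1$.*

**Remark 1.** The usual smoothing bias $L\tau^2d$ can be much larger than $\varepsilon$. It does not appear in (a), where only the transport cost is charged.

### 3.3 Convergence analysis

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with one random component per step returns a $k$-sparse $\hat x$ with $\operatorname{gap}(\hat x)\le\varepsilon$ with probability at least $0.9$. Its number of queries is*
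$$O\Big(k^*(1+\Lambda)\Big(\frac{\sigma^2+L^2\nu^2d}{m\varepsilon}+\kappa J^3\Big)\log^3d\Big).$$

## 4 Variance reduction algorithms

### 4.1 Weak noise

Querying every component along a common direction, as one can in an SVRG snapshot, removes the variance due to sampling $i$.

**Theorem 2.** *Under Assumptions 1–4 with $\rho\le1$, Algorithm 1 with $B=[n]$ has the guarantee of Theorem 1, and its number of queries is*
$$O\Big(k^*\Big(\frac{\rho\sigma^2}{m\varepsilon}+n\kappa J^3\Big)\log d\Big).$$

### 4.2 A lower bound for all algorithms

**Theorem 3.** *Suppose Assumptions 1 and 4 hold, $\kappa\ge6$, $k^*\ge3$ and $mD^2\ge1200\varepsilon$. Consider any adaptive randomized algorithm that makes at most*
$$c\min\Big\{\frac{k^*(\sigma^2+L^2\nu^2d)}{m\varepsilon}\,\Lambda,\ \ e^{cd}\Big\}$$
*queries. Its queries and its output $\hat x$ may be dense. Then there is an instance satisfying Assumptions 2 and 3, with $\mathcal F$ globally $m$-strongly convex, on which $\operatorname{gap}(\hat x)>\varepsilon$ with probability at least $0.8$.*

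### 4.3 When variance reduction cannot help

Let $N^*$ be the least number of queries that achieves accuracy $\varepsilon$ with probability $0.9$ on every instance. The notation $\tilde\Theta$ hides at most a factor $J^3\log^3d$. Theorems 1–3 and (3) give the following.

**Corollary 1.** *Assume the hypotheses of Theorem 3, and that the first term in its minimum is the smaller one.*

*(a) If $\rho\ge1$, then $N^*=\tilde\Theta\big(k^*\Lambda(\sigma^2+L^2\nu^2d)/(m\varepsilon)\big)$, and this is attained without variance reduction.*

*(b) If $\rho\le1$ and $\rho\sigma^2\ge nL\varepsilon$, then $N^*=\tilde\Theta\big(k^*\rho\sigma^2/(m\varepsilon)\big)$.*

**Remark 2.** Part (a) holds already for $n=2$, where a full pass costs almost nothing. Each response contains approximately $\nu\langle\nabla F_i(x),v\rangle$ with a new hidden $v$. Past responses cannot cancel this term, so differences between the components become measurement noise. Corollary 1 concerns the best possible method and does not rank particular implementations.

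## 5 Examples

**Corollary 2.** *(a) For Gaussian and Laplace noise, $\Lambda=\rho/(1+2\sqrt\rho)$. By (3), no unit-variance law has smaller $\Lambda$.*

*(b) Let $0<\alpha<2$, and let $v_1$ have density proportional to $(a^2-t^2)^{\alpha-1}$ on $(-a,a)$. Then $\Lambda\asymp\rho^{2/(2+\alpha)}$ for $\rho\ge1$.*

In the range of Corollary 1(a), we obtain the following.

| Noise | $\Lambda$ | Dependence of $N^*$ on $\varepsilon$ |
|---|---|---|
| Gaussian, Laplace | $\rho^{1/2}$ | $\varepsilon^{-3/2}$ |
| Uniform | $\rho^{2/3}$ | $\varepsilon^{-5/3}$ |
| Beta$(\alpha,\alpha)$, $0<\alpha<2$ | $\rho^{2/(2+\alpha)}$ | $\varepsilon^{-1-2/(2+\alpha)}$ |

**Remark 3.** Since $\rho$ is proportional to $d$, dimension-independent query complexity is impossible in this range. At equal variance, uniform noise is polynomially more costly to optimize through than Gaussian noise. Both statements concern worst-case convex objectives.

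## 6 Conclusion

For sparse smooth convex finite sums in high dimension, a one-dimensional transport problem determines the cost of i.i.d. input noise up to logarithms. Under the conditions of Corollary 1, variance reduction cannot improve the worst case by more than logarithms once $\varepsilon\le L\nu^2d$. We make no claim for accuracies below the range of Assumption 4, for nonconvex losses, or for objectives whose global minimizer is dense.

## A Notation and standard facts

We write $X$ for a vector of independent copies of $\xi$, and $t_+=\max(t,0)$. We use the following facts.

**Tails and variance.** The Poincaré inequality implies $\mathbb P(|\xi|>t)\le Ce^{-ct/\nu}$ and $\operatorname{Var}g(X)\le C_P\nu^2\mathbb E\|\nabla g(X)\|^2$.

If $g$ is convex and $u$ has independent coordinates in $[-A,A]$, then $\operatorname{Var}g(u)\le4A^2\mathbb E\|\nabla g(u)\|^2$. Indeed, let $u^{(j)}$ resample coordinate $j$. The Efron–Stein inequality bounds the variance by $\sum_j\mathbb E(g(u)-g(u^{(j)}))_+^2$, and convexity gives $g(u)-g(u^{(j)})\le2A|\partial_jg(u)|$.

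**Dilution.** Replacing $R$ by $0$ with probability $1-\pi$ multiplies $\mathbb ER^2$ by $\pi$. It multiplies $W_2^2(\xi,\xi+R)$ by at most $\pi$, as one sees by mixing couplings. Hence every symmetric $R$ of finite variance satisfies
$$\mathbb ER^2/h^2\le1+W_2^2(\xi,\xi+R)/\delta^2.\tag{5}$$

**Hellinger distance.** The quantity $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is jointly convex, and total variation is at most $d_H$. If $\zeta$ has location Fisher information $\mathcal I(\zeta)$, then $d_H^2(\zeta,\zeta+a)\le\mathcal I(\zeta)a^2/4$. For independent summands, $1/\mathcal I(\sum_j\zeta_j)\ge\sum_j1/\mathcal I(\zeta_j)$ (Stam, 1959).

## B Proofs of the upper bounds

### B.1 Proof of Lemma 1

If $h^2<64\delta^2$, start from $R=\pm\delta$.

Otherwise, take $R^\circ$ feasible in (2) with $\mathbb E(R^\circ)^2\ge h^2/2$. Put $b(t)=(|t|-A/2)_+$. Since $\delta^2\ge\nu^2/d$, the choice $A=C\nu\log d$ gives $\mathbb Eb(\xi)^2\le\delta^2$. As $b$ is 1-Lipschitz, $\mathbb Eb(\xi+R^\circ)^2\le4\delta^2$. Jensen's inequality in $\xi$ then gives
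$$\mathbb E[(R^\circ)^2;\,|R^\circ|>A]\le4\,\mathbb Eb(R^\circ)^2\le16\delta^2 .$$
So $R=R^\circ\mathbf 1\{|R^\circ|\le A\}$ has $\mathbb ER^2\ge h^2/4$ and $W_2(\xi,\xi+R)\le5\delta$.

In both cases, dilute with $\pi=1/75000$. ∎

### B.2 Proof of Proposition 1

**(a)** Put $G=\mathbb E\nabla\mathcal F(x+u)$. Couple $Z\sim X+u$ and $Z'\sim X$ optimally in each coordinate, so that $\mathbb E\|Z-Z'\|^2\le d\delta^2/3000$. We apply the shifted-point argument of Devolder et al. (2014) along this coupling:
$$f_i(x^*+Z')\ge f_i(x+Z)+\langle\nabla f_i(x+Z),\,x^*-x+Z'-Z\rangle,$$
$$f_i(x+Z')\le f_i(x+Z)+\langle\nabla f_i(x+Z),\,Z'-Z\rangle+\tfrac L2\|Z'-Z\|^2.$$
Subtracting and averaging gives $\operatorname{gap}(x)\le\langle G,x-x^*\rangle+\varepsilon/6000$.

Fix $j$, and let $u^\circ$ be $u$ with coordinate $j$ set to zero. By symmetry, $\mathbb E\hat g_j=\mathbb E[\mathcal F(x+u)u_j]/\tau^2$. Taylor expansion in $u_j$ shows that this is within $L\mathbb E|R|^3/(2\tau^2)\le LA/2$ of $\mathbb E\partial_j\mathcal F(x+u^\circ)$. The latter is within $LA$ of $G_j$. Thus $\|\mathbb E\hat g-G\|_\infty\le2LA$, which proves (a).

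**(b)** Write $\hat g_j=Yu_j/\tau^2$, and let $Y^\circ$ be $Y$ with $u^\circ$ in place of $u$. Put
$$\nabla_B=\frac1{|B|}\sum_{i\in B}\nabla f_i(x+u^\circ+X^i),\qquad U=\sigma^2+L\varepsilon(1+\rho)+L\operatorname{gap}(x),$$
where the $X^i$ are independent noise vectors. Convexity and smoothness give
$$\tfrac1n\textstyle\sum_i\|\nabla F_i(x)\|^2\le2\sigma^2+4L\operatorname{gap}(x),\qquad\|\nabla\mathcal F(x)\|^2\le2L\operatorname{gap}(x).$$
By (3) and $\tau\le h$,
$$\mathbb E\|\nabla f_i(x+u^\circ+X^i)-\nabla F_i(x)\|^2\le L^2(\tau^2+2\nu^2)d\lesssim L\varepsilon(1+\rho).$$
Therefore $\mathbb E\|\nabla_B\|^2\lesssim U$ for one random index, and $\mathbb E\|\nabla_B\|^2\lesssim U-\sigma^2$ for the full batch.

Given $B$, the variable $Y^\circ$ is half the difference of two variables distributed as $|B|^{-1}\sum_{i\in B}f_i(x+u^\circ+X^i)$. Its second moment is at most their common variance. Apply the Poincaré inequality in the $X^i$, and then the convex variance bound in $u^\circ$. This gives
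$$\mathbb E(Y^\circ)^2\lesssim\nu^2U/|B|+A^2\mathbb E\|\nabla_B\|^2 .$$
By smoothness and $|u_j|\le A$, the difference $|Y-Y^\circ|$ is bounded by a variable that is independent of $u_j$ and has second moment $O(A^2\mathbb E\|\nabla_B\|^2+L^2A^4)$. Since $Y^\circ$ is also independent of $u_j$,
$$\tau^2\,\mathbb E\hat g_j^2\lesssim\nu^2U/|B|+A^2\big(\mathbb E\|\nabla_B\|^2+L^2A^2\big).$$
Assumption 4 gives
$$\kappa k^*LA^2\le C\varepsilon/C_0,\tag{6}$$
so $L^2A^2\lesssim L\varepsilon$. The first case follows from $(\nu^2+A^2)/\tau^2\lesssim(1+\Lambda)\log^2d$. If $\rho\le1$, then (3) gives $A=\delta\asymp\tau$, and the second case follows. ∎

### B.3 Proof of Theorems 1 and 2

Suppose stage $l$ starts from a $k^*$-sparse $y$ with $\|y-x^*\|\le D_l$. This holds for $l=J$. Then $\|y-x^*\|_1\le r$ and $\|x^t-x^*\|_1\le2r$.

**Inner loop.** Let $\tilde g^t=\operatorname{clip}(\eta\hat g(x^t))$. The point $x^t$ is the exponential-weights average of the $2d$ vertices of the $\ell_1$ ball of radius $r$ around $y$, with losses $\pm\tilde g^t_j$. The standard potential argument, using $e^{-z}\le1-z+z^2$ on $[-1,1]$, gives
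$$\sum_t\langle\tilde g^t,x^t-x^*\rangle\le r\log(2d)+r\sum_t\sum_jw_j^t(\tilde g_j^t)^2,$$
where $w^t$ is a probability vector determined by the past. Clipping changes the conditional mean of coordinate $j$ by at most $\eta^2\mathbb E\hat g_j^2$.

Let $a=N_l^{-1}\sum_t\mathbb E\operatorname{gap}(x^t)$. Proposition 1 yields
$$a\le\frac{\varepsilon}{6000}+4LAr+\frac{r\log(2d)}{\eta N_l}+3r\eta\Gamma(V+La).$$
Each of the first three terms is at most $e_l/4$. For the first, use $e_l\ge\varepsilon/1440$. For the second, use (6) and $\inf_l2^l/l^4>0$. The last term is at most $(e_l+a)/8$. Hence $a\le e_l$.

By convexity and Markov's inequality,
$$\operatorname{gap}(\bar x)\le mD_l^2/32$$
except with probability $1/(20l^2)$. These probabilities sum to less than $0.1$.

**Hard-thresholding.** We use Maurey's sampling argument. Let $z=\bar x-x^*$. Average $s$ independent signed coordinate vectors of length $\|z\|_1$, each sampled so that its mean is $z$. The result $Z$ is $s$-sparse, with $\mathbb EZ=z$ and $\mathbb E\|Z-z\|^2\le4r^2/s$. Thus
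$$\tfrac m2\|z\|^2\le\mathbb E\operatorname{gap}(x^*+Z)\le\operatorname{gap}(\bar x)+2Lr^2/s\le mD_l^2/16.$$
Since $\|\mathcal H_{k^*}(\bar x)-x^*\|\le2\|z\|$, the next center has squared error at most $D_l^2/2$. This completes the induction.

At the last stage, $mD_1^2=\varepsilon$. Keeping the support of $x^*$ and the $s$ largest other entries of $\bar x$ shows that $\|\hat x-\bar x\|^2\le\|z\|_1^2/s$. By smoothness,
$$\operatorname{gap}(\hat x)\le2\operatorname{gap}(\bar x)+L\|\hat x-\bar x\|^2\le\varepsilon/8 .$$

**Query count.** We have $N_l\lesssim k^*\Gamma\big(l^42^{-l}V/(m\varepsilon)+\kappa l^2\big)\log d$, and each step uses $2|B|$ queries. Summing over $l$ proves both theorems. ∎

## C Proof of the lower bound

Making a family of objectives coincide outside a small region is a familiar device (Jamieson et al., 2012; Risteski & Li, 2016). Here the region is obtained from the dual of (2). The final averaging over a hidden support follows the approach to adaptive sensing of Arias-Castro et al. (2013).

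Split the coordinates into two auxiliary blocks of size $\lfloor d/4\rfloor$ and a main block of size $d_1\ge d/2$. Until C.4, all vectors lie in the main block. Set
$$K=\lfloor k^*/3\rfloor,\qquad\theta^2=100m\varepsilon/K,\qquad\gamma=L/20,\qquad\omega=\theta/\gamma .$$
Then $\omega^2=4\cdot10^4\,d\delta^2/(\kappa K)$, and Assumption 4 gives $\omega^2\ge C_0\nu^2\log^2d$. For large $C_0$, this and the exponential tail yield
$$\max(\nu,\delta)\le\omega,\qquad K\omega^2\lesssim d\delta^2,\qquad\nu^2\le d\delta^2,\qquad\mathbb E[\omega^2+\xi^2;\,|\xi|>\omega/8]\le\delta^2.\tag{7}$$

Let $q$ be the Huber function, equal to $t^2/2$ for $|t|\le\omega$ and to $\omega|t|-\omega^2/2$ otherwise. Put
$$Q(z)=\sum_jq(z_j),\qquad\varphi(t)=q\big((|t|-\omega/8)_+\big),\qquad\mathcal E(x)=\sum_j\min(x_j^2,\omega^2).$$

### C.1 Duality

**Lemma 2.** *There is an even function $p$, with $p(0)=0$ and $p'$ 2-Lipschitz, such that for all $t\in\mathbb R$,*
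$$\mathbb Ep(\xi+t)-\mathbb Ep(\xi)\ge\frac{\mathbb Ep'(\xi)^2+\mathbb Ep'(\xi+t)^2}{32}+\frac{\delta^2}4\Big(\frac{t^2}{h^2}-1\Big).$$
*In particular, $\mathbb Ep'(\xi)^2\le4\delta^2$.*

*Proof.* For symmetric, finitely supported $R$, define
$$\Phi(p,R)=\mathbb Ep(\xi+R)-\mathbb Ep(\xi)-\frac{\mathbb Ep'(\xi)^2+\mathbb Ep'(\xi+R)^2}{32}-\frac{\delta^2}4\Big(\frac{\mathbb ER^2}{h^2}-1\Big).$$
Fix $R$. Let $(\xi,Y)$ be the monotone coupling of $\xi$ and $\xi+R$, which is optimal for $W_2$. Put $Z=(\xi+Y)/2$ and $\Delta=Y-\xi$.

On the support of this coupling, increments of $\xi$ and $Y$ have the same sign. So $\Delta$ is a 2-Lipschitz function of $Z$; this is Minty's parametrization. Extend this function to $\mathbb R$ with the same constant, and take it as $p'$. Then
$$p(Y)-p(\xi)\ge\Delta^2/2,\qquad|p'(\xi)|\le2|\Delta|,\qquad|p'(Y)|\le2|\Delta|.$$
The terms of $\Phi$ that involve $p$ therefore total at least $W_2^2(\xi,\xi+R)/4$. By (5), $\Phi(p,R)\ge0$. Since $\Phi$ is concave in $p$ and invariant under reflection of $p$, we may take $p$ even.

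The admissible functions form a convex set, which is compact under locally uniform convergence of derivatives. The functional $\Phi$ is continuous in $p$ by dominated convergence, and affine in the law of $R$. The minimax theorem (Fan, 1953) gives a single $p$ with $\Phi(p,R)\ge0$ for all $R$. Take $R=\pm t$. The last claim is the case $t=0$. ∎

### C.2 A smooth detector of large probes

**Lemma 3.** *There is a function $\Psi\ge0$, invariant under permutations and sign changes of the coordinates, with the following properties.*

*(i) $\nabla\Psi$ is 1-Lipschitz, $|\partial_j\Psi|\le\omega$, the function $Q+\Psi$ is convex, and $\Psi(z)\ge c\sum_j\varphi(z_j)$.*

*(ii) $\mathbb E\Psi(x+X)\lesssim d\delta^2$ whenever $\|x\|_0\le3K$ and $\|x\|_\infty\le2\theta/m$.*

*(iii) Fix $b\ge1$, a point $x$, and a set $I$ of at most six coordinates. There is an event $\Omega$, determined by $(X_j)_{j\notin I}$, with $\mathbb P(\Omega)\,\mathcal E(x)\le C_b\,dh^2$. Outside $\Omega$, every $z$ that agrees with $x+X$ off $I$ has $\Psi(z)\ge bd\delta^2$.*

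*Proof.* Put $\bar p=\mathbb Ep(\xi)$ and $P(y)=\sum_j(p(y_j)-\bar p)$. Take the Moreau envelope
$$\tilde P(y)=\min_w\{P(w)_++17\|w-y\|^2\}.$$
Since $\nabla P$ is 2-Lipschitz,
$$\big(P-\|\nabla P\|^2/64\big)_+\le\tilde P\le P_+ .\tag{8}$$
The function $\tilde P-17\|\cdot\|^2$ is concave. Because $P_++\|\cdot\|^2$ is convex, so is $\tilde P+\frac{17}{16}\|\cdot\|^2$. Thus $\nabla\tilde P$ is 34-Lipschitz. Evenness in each coordinate gives $|\partial_j\tilde P(y)|\le34|y_j|$.

Let $\chi$ be the odd function whose derivative is 1 on $[0,\omega/2]$, falls linearly to 0 on $[\omega/2,\omega]$, and is 0 afterwards. Applying $\chi$ coordinatewise, define
$$1200\,\Psi(z)=\tilde P(\chi(z))+1024\sum_j\varphi(z_j).$$

**(i)** We have $|\chi|\le\omega$ and $|\chi''|\le2/\omega$. So $\tilde P\circ\chi$ has a 102-Lipschitz gradient and partial derivatives bounded by $34\omega$. Its Hessian vanishes in the rows and columns with $|z_j|>\omega$, and is therefore at least $-102\nabla^2Q$ almost everywhere. The function $\varphi$ is convex, 1-smooth and $\omega$-Lipschitz. These facts give (i).

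**(ii)** Use the upper bound in (8). The support of $x$ contributes $O(K\omega^2+K\omega\theta/m)=O(d\delta^2)$. Off the support, (7), Lemma 2 and the Poincaré inequality give
$$|\mathbb Ep(\chi(\xi))-\bar p|\lesssim\delta^2,\qquad\operatorname{Var}p(\chi(\xi))\lesssim\nu^2\delta^2,\qquad\mathbb E\varphi(\xi)\le\delta^2.$$
These coordinates contribute $O(d\delta^2+\nu\delta\sqrt d)=O(d\delta^2)$.

**(iii)** By (8), $1200\Psi(z)\ge\sum_ja(z_j)$, where
$$a(t)=p(\chi(t))-\bar p-p'(\chi(t))^2/64+1024\min(\varphi(t),\omega^2).$$
The first three terms total at most $3\omega^2$ in absolute value. We claim that $\mu(t):=\mathbb Ea(t+\xi)+C\delta^2$ satisfies
$$\mu(t)\ge\frac{\delta^2}{4h^2}\min(t^2,\omega^2),\qquad\operatorname{Var}a(t+\xi)\lesssim\omega^2\mu(t).\tag{9}$$

If $|t|>\omega/4$, symmetry of $\xi$ gives $\varphi(t+\xi)\ge\omega^2/128$ with probability at least $1/2$. So $\mu(t)\ge\omega^2$, while the variance is $O(\omega^4)$.

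If $|t|\le\omega/4$, put
$$E_t=\mathbb Ep'(\chi(t+\xi))^2+\mathbb E\min(\varphi(t+\xi),\omega^2).$$
By (7), removing $\chi$ changes the expectations involved by $O(\delta^2)$. Lemma 2 then gives $\mu(t)\ge E_t/64+\delta^2t^2/(4h^2)$. The variance of $p(\chi(t+\xi))$ is $O(\nu^2E_t)$ by the Poincaré inequality. The other two random terms have constant sign and size $O(\omega^2)$, so their variances are $O(\omega^2E_t)$. This proves (9).

Let $\Omega=\{\sum_{j\notin I}a(x_j+X_j)\le b'd\delta^2\}$. Since $a\ge-3\omega^2$ and $\omega^2\lesssim d\delta^2$, a large $b'=b'(b)$ gives the stated bound on $\Psi$ outside $\Omega$.

The probability bound is trivial unless $\mathcal E(x)$ exceeds a large multiple of $dh^2$. In that case,
$$\bar\mu:=\sum_{j\notin I}\mu(x_j)\ge\frac{\delta^2\mathcal E(x)}{8h^2}\ge2(b'+C)d\delta^2 .$$
Chebyshev's inequality and (9) give $\mathbb P(\Omega)\lesssim\omega^2/\bar\mu\lesssim dh^2/\mathcal E(x)$. ∎

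### C.3 The hard objectives

For a triple $T$ of coordinates, define
$$S_T(z)=\min_{\lambda\ge0}\Big\{\gamma\sum_{j\in T}\big(q(z_j-\lambda)-q(z_j)\big)-\theta\lambda\Big\}.$$
This term rewards moving the whole triple but responds little to one large coordinate. That property gives the sharp dependence on $m$.

The function $\gamma\sum_{j\in T}q(z_j)+S_T(z)$ is convex and $\gamma$-smooth, by partial minimization. Its partial derivatives are $\gamma q'(z_j-\lambda)\in[-\theta,\theta]$, and optimality of $\lambda$ shows that they sum to at most $-\theta$.

Once $\lambda\ge\omega+\operatorname{median}_{j\in T}|z_j|$, two of the numbers $\gamma q'(z_j-\lambda)$ equal $-\theta$, so the minimized expression is nondecreasing in $\lambda$. Hence
$$-4\theta\big(\omega+\operatorname{median}_{j\in T}|z_j|\big)\le S_T(z)\le0.\tag{10}$$

Let $M$ be a family of $K$ disjoint triples, and let $S=\sum_{T\in M}S_T$. Take $\beta=C_1\varepsilon$ with a large constant $C_1\ge1200$, and let $\psi(t)=\int_0^t\min(1,y_+/\beta)\,dy$. Define
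$$f_M(z)=\tfrac m2\|z\|^2+\gamma Q(z)+S(z)+\psi\big(\gamma\Psi(z)-\beta-S(z)\big).$$
Since $S\le0$ and $\psi$ has slope 1 beyond $\beta$,
$$\gamma\Psi(z)\ge2\beta\quad\Longrightarrow\quad f_M(z)\text{ does not depend on }M.\tag{11}$$

**Lemma 4.** *The function $f_M$ is $m$-strongly convex and $L$-smooth, and $|\partial_jf_M(z)|\le m|z_j|+2\theta$. The minimizer of $\mathbb Ef_M(\cdot+X)$ is $t^*\mathbf 1_{\cup M}$, where $\theta/(6m)\le t^*\le2\theta/m$.*

*Proof.* The map $(y,y')\mapsto y+\psi(y'-y)$ is convex and nondecreasing in each argument. We apply it to the convex functions $\gamma Q+S$ and $\gamma(Q+\Psi)-\beta$, so $f_M$ is $m$-strongly convex. With $\pi=\psi'(\gamma\Psi-\beta-S)\in[0,1]$,
$$\nabla f_M=mz+(1-\pi)\nabla(\gamma Q+S)+\pi\gamma\nabla(Q+\Psi).$$
This gives the bound on the partial derivatives.

Where $\psi''\ne0$, we have $\gamma\Psi\le2\beta$, so $\|\gamma\nabla\Psi\|^2\le2\gamma^2\Psi\le4\gamma\beta$. Also, $\|\nabla S\|^2\le12K\theta^2\le m\beta$. The Hessian is therefore bounded almost everywhere by $m+2\gamma+(8\gamma+2m)\le L$.

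The minimizer is unique, so symmetry gives it the stated form. At $z=t\mathbf 1_{\cup M}+X$ with $0\le t\le2\theta/m$, Lemma 3(ii) and (10) give $\mathbb E[\gamma\Psi-S]\lesssim\varepsilon$. For large $C_1$, Markov's inequality yields $\mathbb E\pi\le1/14$. The derivative of $\mathbb Ef_M(t\mathbf 1_{\cup M}+X)$ in $t$ then lies between
$$3Kmt-6K\theta\qquad\text{and}\qquad3Kmt-\tfrac{13}{14}K\theta+\tfrac6{14}K\theta=3Kmt-\tfrac12K\theta .$$
This gives the range for $t^*$. ∎

Now fix $K-1$ triples. At least $d/3$ main coordinates remain free. Write $f_T$ for the objective whose last triple is $T$.

**Lemma 5.** *Let $T,T'$ be independent, uniformly random triples of free coordinates. For every $x$,*
$$\mathbb E_{T,T'}\,W_2^2\big(f_T(x+X),f_{T'}(x+X)\big)\lesssim\theta^2h^2 .$$

*Proof.* Fix $T,T'$ and put $I=T\cup T'$. There is a permutation $\Pi$ of $I$ with $f_{T'}(z)=f_T(\Pi z)$. Take $\Omega$ from Lemma 3(iii) with $b=40C_1$, so that (11) applies outside $\Omega$.

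*Case $\|x_I\|_\infty\le\omega$.* For the second function, use the noise $\Pi^{-1}X$ on $\Omega$ and the noise $X$ elsewhere. This preserves the noise law, because $\Omega$ does not depend on the coordinates in $I$. Outside $\Omega$, the two values agree. On $\Omega$, their difference is $f_T(x+X)-f_T(\Pi x+X)$. By Lemma 4 and $m\nu\le m\omega\lesssim\theta$, the mean squared difference is $O(\theta^2\|x_I\|^2\mathbb P(\Omega))$.

*Case $\|x_I\|_\infty>\omega$.* Use the same point $z=x+X$ for both functions. Since $f_M$ is 1-Lipschitz in $S$, the difference is at most $|S_T(z)-S_{T'}(z)|$. It vanishes outside $\Omega'=\{\gamma\Psi(z)<2\beta\}\subseteq\Omega$. We have $\varphi(t)\ge c\omega|t|$ for $|t|\ge\omega$, so (10) gives
$$S_T(z)^2\lesssim\theta^2\big(\omega^2+\Sigma_T(z)\big),\qquad\Sigma_T(z)=\omega^{-2}\sum_{\{j,j'\}\subset T}\varphi(z_j)\varphi(z_{j'}).$$

In both cases,
$$W_2^2\lesssim\theta^2\Big(\mathbb P(\Omega)\sum_{j\in I}\min(x_j^2,\omega^2)+\mathbb E[\Sigma_T+\Sigma_{T'};\,\Omega']\Big).$$
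Average over $T,T'$. The sum in the first term averages to $O(\mathcal E(x)/d)$, so that term is $O(h^2)$ by Lemma 3(iii). The event $\Omega'$ does not depend on the triples, and on it $\sum_j\varphi(z_j)\lesssim d\delta^2$. So the second term averages to $O(\delta^4/\omega^2)=O(h^2)$. ∎

### C.4 The components

Let $w=(w^1,w^2)$ collect the auxiliary blocks, and put $\bar\sigma^2=\sigma^2+L^2\nu^2d$. We take $f_i(z,w)=f_M(z)+g_i(w)$, with $g_i$ chosen as follows.

If $\sigma^2\le L^2\nu^2d$, set $g_i(w)=\frac L2\|w\|^2$.

Otherwise $n\ge2$. Split the components into two groups of sizes $n_1,n_2\ge n/3$, and let $e$ be the unit vector with equal positive entries. For $i$ in group 1, set
$$g_i(w)=\frac\sigma4\langle e,w^1\rangle-\frac{n_2}{n_1}\cdot\frac\sigma4\langle e,w^2\rangle+\frac n{n_1}\cdot\frac m2\|w^2\|^2 .$$
For group 2, exchange the labels 1 and 2. The average of these functions is $\frac m2\|w\|^2$.

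In both cases, Assumptions 2 and 3 hold and $\mathcal F$ is $m$-strongly convex. Its minimizer is $x^*=(t^*\mathbf 1_{\cup M},0)$, with $\|x^*\|^2\le1200\varepsilon/m$.

**Lemma 6.** *For all $i$, $w$ and $a\in\mathbb R$, the variable $\zeta=g_i(w+X)$ satisfies*
$$d_H^2(\zeta,\zeta+a)\lesssim\frac{a^2}{\nu^2\bar\sigma^2}+e^{-cd}.$$

*Proof.* The variable $\zeta$ is a sum of independent terms, one per coordinate. We claim that at least $\lfloor d/4\rfloor$ of them have a law that dominates $c$ times a uniform law on an interval of length at least $c\nu\bar\sigma/\sqrt d$.

In the second construction, one block enters $g_i$ only linearly, and the claim follows from Assumption 1.

In the first construction, each term is $\frac{L\nu^2}2(y+v_1)^2$ for some $y$. Suppose the density of $v_1$ is at least $c$ on an interval of length $\ell$. On the quarter of this interval farthest from $-y$, we have $|y+v_1|\in[r,2r]$ for some $r\ge\ell/4$. So $(y+v_1)^2$ has density at least $c/(4r)$ on an interval of length $r\ell/2$. This proves the claim.

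A uniform law on an interval of length $\ell'$ dominates half of the squared-cosine law on that interval, whose Fisher information is $O(\ell'^{-2})$. Represent each of the above terms as a mixture with this component. Except with probability $Ce^{-cd}$, at least $cd$ terms select it. Given such a selection, Stam's inequality bounds the Fisher information of $\zeta$ by $C/(\nu^2\bar\sigma^2)$. Convexity of $d_H^2$ finishes the proof. ∎

### C.5 Proof of Theorem 3

Draw the $K$ disjoint triples uniformly at random, and condition on all but one of them, $T$. Let $\mathbb P_T$ be the law of the algorithm's run. Let $\mathbb P_0$ be its law against a reference oracle that draws a new uniform last triple $T'$ for every query. Then $\mathbb P_0$ does not depend on $T$.

At a given query, let $H_T$ be the squared Hellinger distance between the responses of these two oracles. The main and auxiliary noises are independent. Convexity and Lemmas 5 and 6 therefore give, at every query,
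$$\mathbb E_TH_T\le\bar H:=C\Big(\frac{\theta^2h^2}{\nu^2\bar\sigma^2}+e^{-cd}\Big)\lesssim\frac{m\varepsilon}{k^*\Lambda\bar\sigma^2}+e^{-cd}.$$

Stop both experiments just before the running sum of $H_T$ would exceed $1/400$. Condition on the algorithm's random seed and induct on the number of remaining queries. With remaining allowance $b$, the Hellinger affinity $1-d_H^2/2$ of the stopped experiments is at least $1-b/2$, because
$$(1-H_T/2)\big(1-(b-H_T)/2\big)\ge1-b/2 .$$
So the stopped experiments are within total variation $1/20$. If the algorithm makes $N$ queries, Markov's inequality bounds the $\mathbb P_0$-probability of early stopping, averaged over $T$, by $400N\bar H$.

Let $\hat I$ index the $3K$ largest main-block entries of $\hat x$. Then
$$\mathbb E_T\mathbb P_T(T\cap\hat I\ne\emptyset)\le\frac{27K}{d}+400N\bar H+\frac1{20}\le\frac1{10},$$
provided $C_0$ is large and the constant $c$ in the theorem is small.

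By symmetry and Markov's inequality, at least $K/2$ triples miss $\hat I$ with probability at least $0.8$. On this event, pair their coordinates $j$ with distinct coordinates $j'\in\hat I$ outside $\cup M$. Since $\hat x_{j'}\ge\hat x_j$, each pair satisfies $(\hat x_j-t^*)^2+\hat x_{j'}^2\ge(t^*)^2/2$. Therefore
$$\operatorname{gap}(\hat x)\ge\frac m2\cdot\frac{3K}2\cdot\frac12\Big(\frac{\theta}{6m}\Big)^2=\frac{100}{96}\,\varepsilon>\varepsilon .$$
The failure probability is at least $0.8$ on average over $M$, and hence for some fixed $M$. ∎

## D Proof of Corollary 2

By scaling, take $\nu=1$, so that $\delta^2=1/\rho$.

**(a)** For both laws, $(1+\delta)v_1$ has the law of $v_1+R$ for an independent symmetric $R$. In the Gaussian case, $R$ is Gaussian. In the Laplace case, characteristic functions show that $R$ is a mixture of an atom at zero and a Laplace law. The dilation coupling has cost $\delta^2$, and $\mathbb ER^2=2\delta+\delta^2$. This attains the upper bound on $h^2$ in (3).

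**(b)** The function $b(t)=(|t|-a)_+$ is 1-Lipschitz and vanishes on the support of $v_1$. The form of the density near its endpoints gives $\mathbb Eb(v_1+t)^2\ge c\min(|t|^{2+\alpha},t^2)$. Every feasible $R$ therefore satisfies
$$\mathbb E\min(|R|^{2+\alpha},R^2)\lesssim\delta^2 .$$
For $\delta\le1$, splitting at $|R|=1$ and applying Hölder's inequality gives $h^2\lesssim\delta^{4/(2+\alpha)}$.

For the reverse bound, take $R=\pm t$ with $t$ small. Projecting $v_1+R$ onto $[-a,a]$ has mean squared cost $O(t^{2+\alpha})$. Let $G$ be the difference between the distribution functions of the projected variable and of $v_1$. At distance $y$ from the nearest endpoint,
$$|G|\lesssim t^\alpha\quad(y\le2t),\qquad|G|\lesssim t^2y^{\alpha-2}\quad(y>2t).$$
The density $f$ of $v_1$ is of order $y^{\alpha-1}$ there. The one-dimensional form of Peyre's (2018) inequality is $W_2^2\le4\int G^2/f$. It gives
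$$W_2^2(v_1,v_1+R)\lesssim t^{2+\alpha}+t^{2\alpha}\int_0^{2t}y^{1-\alpha}\,dy+t^4\int_{2t}^\infty y^{\alpha-3}\,dy\lesssim t^{2+\alpha}.$$
So $t=c\delta^{2/(2+\alpha)}$ is feasible, and $\Lambda=h^{-2}\asymp\rho^{2/(2+\alpha)}$. ∎
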